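# Counting with a Single MAP Value: Dimension-Free Bounds from Inflated Perturbations

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that one randomly perturbed MAP value determines the log-partition function of any discrete model up to an arbitrarily small fraction of its entropy. The MAP program consists of polynomially many copies of the model, Gaussian local fields, and attractive couplings between copies of the same variable. The fields and couplings do not depend on the model. We also prove that a polynomial number of copies is necessary for programs of this form. The construction preserves super-modularity, so a single graph-cut gives a polynomial time $(1+\epsilon)$-approximation to the logarithm of the number of antichains, stable matchings or minimum cuts.

## 1. Introduction

Many structured models in vision and combinatorics are easy to optimize and hard to sum. A minimum cut finds the best segmentation of an image, or a largest antichain of a partial order. The corresponding counting problems are at least as hard to approximate as counting independent sets in bipartite graphs (#BIS), for which no fully polynomial approximation scheme is known (Dyer et al., 2004). It is natural to ask how much a maximum a-posteriori (MAP) solver can reveal about the partition function $Z$.

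Random perturbations give a partial answer. Hazan & Jaakkola (2012) bound $\log Z$ from above by the expected MAP value under random local fields. They also propose to approximate $\log Z$ by one MAP value of an inflated model that has many copies of each variable, but give no error guarantee for the efficient version of this proposal. Their target is the regime of strong couplings, where the entropy of the Gibbs distribution is far smaller than the number of variables $n$. An error proportional to $n$ says nothing in this regime, and the upper bound can be poor there as well. If only the all-zeros and all-ones assignments are allowed, with equal weights, then $\log Z=\log 2$ while the bound has order $\sqrt n$.

Our main result is an inflated program whose error is governed by the entropy. For every fixed $\epsilon$ it has polynomially many copies, and for every model with Gibbs distribution $p$ its value $M$ satisfies
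$$\log Z-8\epsilon H(p)-e^{-n}\ \le\ E[M]\ \le\ \log Z .$$
A single realization of $M$ is within $O(n^{-1/2})$ of its mean. In particular, the logarithm of the size of any subset of the cube is, up to a factor $1+O(\epsilon)$, the value of one random optimization problem. For super-modular models this problem is solved in polynomial time. The best previous method with an error of this kind takes quasi-polynomial time and relies on super-modularity (Liu & Yin, 2026).

We first fix notation and define the program. We then bound its value from both sides, and derive consequences for counting and for entropy approximation. Last, we show that the number of copies must grow polynomially with $n$.

## 2. Background

We consider potentials $\phi:\{0,1\}^n\to\mathbb R\cup\{-\infty\}$, with $n\ge2$ and a nonempty domain $dom(\phi)=\{y:\phi(y)>-\infty\}$. Larger label sets are covered by encoding labels as bits and excluding invalid codes. The partition function and the Gibbs distribution are
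$$Z=\sum_y e^{\phi(y)},\qquad p(y)=e^{\phi(y)}/Z .$$
We write $H$, $I$ and $KL$ for entropy, mutual information and relative entropy, all in nats. Every distribution $q$ on $dom(\phi)$ satisfies
$$E_q[\phi]+H(q)=\log Z-KL(q\|p).\tag{1}$$
The norm $\|\cdot\|$ is Euclidean, so $\|y-y'\|^2$ is the Hamming distance between assignments.

We measure entropy through Gaussian observations. For $X\sim q$ and an independent standard Gaussian vector $G$, let
$$m_q(t)=E\big\|X-E[X\mid \sqrt t\,X+G]\big\|^2 .$$
This function is nonincreasing, and by Guo et al. (2005),
$$I(X;\sqrt t\,X+G)=\frac12\int_0^t m_q(u)\,du,\qquad \int_0^\infty m_q(u)\,du=2H(q).\tag{2}$$
The following standard facts will be used repeatedly.

**Lemma 1.**

*(i) For every distribution $q$ on $\{0,1\}^n$, $m_q(0)\le nH(q)/2$ and $m_q(t)\le \frac n2e^{-t/8}$.*

*(ii) If $X$ takes finitely many values and $G$ is an independent standard Gaussian vector, then $I(X;\sqrt t\,X+G)\le\frac t2E\|X-EX\|^2$.*

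*(iii) If $G$ is a standard Gaussian vector and $W$ is any bounded random vector, then $E\langle W,G\rangle\le\sqrt{2\,E\|W\|^2\,I(W;G)}$.*

*(iv) Let $U_1,\dots,U_r$ be i.i.d., let $F$ be any random variable, and let $b$ be a uniform index independent of all of them. Then $I(F;U_b)\le I(F;U_1,\dots,U_r)/r$.*

**Proof:** (i) A bit with mean $u$ has entropy at least $2u(1-u)$, and each coordinate has entropy at most $H(q)$. For the second bound, estimate each coordinate by thresholding its observation at $\sqrt t/2$.

(ii) This follows from (2) and the monotonicity of $m_q$.

(iii) The function $\exp(\lambda\langle W,G\rangle-\lambda^2\|W\|^2/2)$ has mean one when $W$ and $G$ are made independent. The variational formula for relative entropy therefore gives $\lambda E\langle W,G\rangle\le I(W;G)+\lambda^2E\|W\|^2/2$. Optimize over $\lambda>0$.

(iv) We have $I(F;U_b)\le I(F;U_b\mid b)=\frac1r\sum_iI(F;U_i)$. Since the $U_i$ are independent, the sum is at most $I(F;U_1,\dots,U_r)$. $\square$

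## 3. Inflated Perturbations

We place copies of the model at the leaves of a tree. Noise near the root is weak and is shared by many copies, so it chooses among assignments that are far apart. Noise near the leaves is strong, and chooses among assignments that are close. The couplings prevent the strong noise from moving a copy far from its relatives.

Fix an integer $s\ge2$ and put $\epsilon=1/s$. Define
$$B=10^4s^7,\qquad t_0=0,\qquad t_k=\frac{\epsilon}{n^2}(1+\epsilon)^{k-1},\qquad \Delta_k=t_k-t_{k-1}\quad(k\ge1).$$
Let $K$ be the first index with $t_K\ge24n$. The complete $B$-ary tree of depth $K$ has
$$N=B^K=(n/\epsilon)^{O(\epsilon^{-1}\log(1/\epsilon))}$$
leaves. We write $a(k)$ for the ancestor of a leaf $a$ at depth $k$.

Every vertex $v$ other than the root receives an independent standard Gaussian vector $g_v\in\mathbb R^n$, and $g$ denotes their collection. The local field of leaf $a$ is
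$$\gamma_a=\sum_{k=1}^K\sqrt{\Delta_k}\;g_{a(k)} .$$
An inflated assignment $\mathbf y=(y_a)$ gives each leaf an element of $\{0,1\}^n$. Let $\bar y_v$ be the average of $y_a$ over the leaves below $v$, and let
$$V_k(\mathbf y)=\frac1N\sum_a\|y_a-\bar y_{a(k)}\|^2$$
be the average variance within the subtrees at depth $k$. The reward and the coupling cost of $\mathbf y$ are
$$R(\mathbf y)=\frac1N\sum_a\langle\gamma_a,y_a\rangle,\qquad C(\mathbf y)=\frac12\sum_{k=1}^K\Delta_kV_{k-1}(\mathbf y).$$
The inflated MAP program is
$$M=\max_{\mathbf y}\Big\{\frac1N\sum_a\phi(y_a)+\frac{R(\mathbf y)}{1+3\epsilon}-C(\mathbf y)\Big\}.\tag{3}$$

A variance is half the mean squared distance between two independent samples. Hence
$$C(\mathbf y)=\sum_{a<b}J_{ab}\|y_a-y_b\|^2,\qquad J_{ab}=\frac1{2N^2}\sum_{k:\,a(k)=b(k)}B^k\Delta_{k+1}\ \ge0 .\tag{4}$$
Thus (3) adds to the copies only local fields and attractive pairwise terms.

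**Theorem 1.** *For every potential $\phi$, the program (3) has the following properties.*

*(a) $\log Z-8\epsilon H(p)-e^{-n}\le E[M]\le\log Z$.*

*(b) $P\big[\,|M-E[M]|>u\,\big]\le2e^{-nu^2}$ for every $u>0$.*

*(c) Break ties in (3) by a fixed rule, and let $\nu$ be the distribution of the maximizing assignment at a uniformly random leaf. Then $KL(\nu\|p)\le8\epsilon H(p)+e^{-n}$.*

## 4. Bounds on the Expected MAP Value

We compare (3) with the variational identity (1). We first show that any distribution can be realized at the leaves with reward about twice its entropy and cost about its entropy. We then show that the reward can hardly exceed the sum of the cost and the entropy, even though the maximizer sees all of the noise in advance.

### 4.1. Lower Bounds

**Lemma 2.** *For every distribution $q$ on $dom(\phi)$,*
$$E[M]\ge E_q[\phi]+(1-8\epsilon)H(q)-e^{-n}.$$

**Proof:** Write $m=m_q$, $H=H(q)$ and $T=t_K$. Let $X\sim q$ and $Y_t=tX+\tilde W_t$, where $\tilde W$ is an independent Brownian motion in $\mathbb R^n$. Given the observations up to time $t$, the law of $X$ is
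$$q_t(y\mid Y_t)\propto q(y)\exp\big(\langle Y_t,y\rangle-t\|y\|^2/2\big).$$
Denote its mean by $b_t(Y_t)$, so that $E\|X-b_t(Y_t)\|^2=m(t)$. The innovation theorem (Liptser & Shiryaev, 2001) states that
$$W_t=Y_t-\int_0^tb_u(Y_u)\,du$$
is a standard Brownian motion. The drift $b_t$ is bounded and Lipschitz, so the equation $dY_t=b_t(Y_t)\,dt+dW_t$, $Y_0=0$, has a unique strong solution.

For every vertex $v$ at depth $k\ge1$, draw a Brownian path on $[t_{k-1},t_k]$ with total increment $\sqrt{\Delta_k}\,g_v$, using independent Brownian bridges. These paths join into a Brownian motion along each branch. Solve the equation along every branch, and draw $y_a$ from $q_T(\cdot\mid Y_T)$ at each leaf. On any one branch the solution and the leaf assignment have the joint law of $((Y_t)_{t\le T},X)$, and $\gamma_a=W_T$.

In particular $E[\phi(y_a)]=E_q[\phi]$, and
$$E[R(\mathbf y)]=E\langle X,W_T\rangle=\int_0^T\big(E\|X\|^2-E\langle X,b_t(Y_t)\rangle\big)\,dt=\int_0^Tm(t)\,dt .$$
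By (2) and Lemma 1(i), this is at least $2H-4ne^{-T/8}\ge2H-e^{-n}$.

All leaves below a vertex at depth $k$ share the vector $b_{t_k}(Y_{t_k})$. Their average minimizes their mean squared distance to a common point, so $E[V_k(\mathbf y)]\le m(t_k)$. For $k\ge2$ we have $\Delta_k\le(1+\epsilon)\Delta_{k-1}$. Since $m$ is nonincreasing,
$$E[C(\mathbf y)]\le\frac{t_1m(0)}2+\frac{1+\epsilon}2\sum_{k\ge1}\Delta_km(t_k)\le\frac\epsilon4H+(1+\epsilon)H .$$
Substitute $\mathbf y$ into (3) and use $2/(1+3\epsilon)\ge2-6\epsilon$. $\square$

### 4.2. Upper Bounds

The difficulty is overfitting. A vertex has only a constant number of children, so the assignments below it can adapt jointly to their noise. Charging the full entropy at every level would lose a factor $K$. We instead follow a random branch and observe each subtree only at the resolution that matters at its depth. The information in these observations can then be summed over all levels.

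**Lemma 3.** *Let $\mathbf y=\mathbf y(g)$ be any measurable function of the noise, and let $X=y_a$ for an independent uniform leaf $a$. Then*
$$E[R(\mathbf y)]\le(1+3\epsilon)\big(E[C(\mathbf y)]+H(X)\big).$$

**Proof:** Put $H=H(X)$, $\bar C=E[C(\mathbf y)]$ and $Q=\bar C+H$. Let $m$ be the function $m_q$ for the law $q$ of $X$. Let $G_k=g_{a(k)}$, so that
$$E[R(\mathbf y)]=\sum_{k=1}^K\sqrt{\Delta_k}\;E\langle X,G_k\rangle .\tag{5}$$

*Step 1: observations along the branch.* For $0\le k<K$, draw $s$ further leaves independently and uniformly below $a(k)$. Denote their assignments by $X_{k,1},\dots,X_{k,s}$, and let
$$O_k=\big(s\sqrt{t_{k+1}}\,X_{k,r}+\xi_{k,r}\big)_{r=1}^s ,$$
where the $\xi_{k,r}$ are fresh standard Gaussian vectors. Define the histories
$$F_k=(O_0,G_1,O_1,\dots,G_k,O_k),$$
with $F_{-1}$ empty. They do not contain the names of any vertices. For $-1\le k<K$, let
$$\hat X_k=E[X\mid F_k],\qquad e_k=E\|X-\hat X_k\|^2 .$$
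We need two weighted sums of these errors:
$$D=\frac12\sum_{k=1}^K\Delta_ke_{k-1},\qquad U=\frac12\sum_{k=0}^{K-1}t_{k+1}e_{k-1}.$$

*Step 2: the observations predict $X$.* Given $g$ and $a(k)$, the vectors $X,X_{k,1},\dots,X_{k,s}$ are i.i.d. Therefore
$$E\Big\|X-\frac1s\sum_rX_{k,r}\Big\|^2=(1+\epsilon)E[V_k(\mathbf y)].$$
Each $X_{k,r}$ has the law of $X$, so it can be estimated from its own observation with mean squared error $m(s^2t_{k+1})$. The average of these estimates is a function of $F_k$. The triangle inequality gives
$$\sqrt{e_k}\le\sqrt{(1+\epsilon)E[V_k(\mathbf y)]}+\sqrt{m(s^2t_{k+1})}.$$
By monotonicity and (2), $\frac12\sum_k\Delta_km(s^2t_k)\le\frac12\int_0^\infty m(s^2t)\,dt=\epsilon^2H$. Minkowski's inequality, followed by Cauchy–Schwarz, yields
$$\sqrt D\le\sqrt{(1+\epsilon)\bar C}+\epsilon\sqrt H,\qquad D\le(1+\epsilon+\epsilon^2)Q\le2Q .\tag{6}$$
For $k\ge1$ we have $t_{k+1}\le(1+\epsilon)^2\Delta_k/\epsilon\le9\Delta_k/(4\epsilon)$. Also $t_1e_{-1}=t_1m(0)\le H/2$ by Lemma 1(i). Hence
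$$U\le\frac H4+\frac{9D}{4\epsilon}\le\frac{5Q}\epsilon .\tag{7}$$

*Step 3: the observations reveal little about later noise.* Let $T_k$ be the array of noise vectors strictly below $a(k)$, indexed by their positions relative to $a(k)$. Its entries are i.i.d., because $a$ is independent of $g$. Put $I_k=I(F_k;T_k)$ for $0\le k<K$.

The continuation of the branch below $a(j)$ is uniform and independent of $(F_j,T_j)$. For $k>j$, the vector $G_k$ is thus a uniform choice among $B^{k-j}$ i.i.d. entries of $T_j$. Lemma 1(iv) gives
$$I(F_j;G_k)\le I_j/B^{k-j}.\tag{8}$$
In the same way, $(G_k,T_k)$ is a uniform choice among the $B$ i.i.d. blocks that form $T_{k-1}$. As $G_k$ and $T_k$ are independent,
$$I(F_{k-1},G_k;T_k)=I(F_{k-1};T_k\mid G_k)\le I(F_{k-1};G_k,T_k)\le I_{k-1}/B .$$

Next we account for $O_k$. Given $X_{k,1},\dots,X_{k,s}$, it is independent of $(T_k,F_{k-1},G_k)$. Each $X_{k,r}$ has the same joint law with $(F_{k-1},G_k)$ as $X$ does, so its expected conditional variance is at most $e_{k-1}$. Data processing and Lemma 1(ii), applied conditionally, show that
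$$I(O_k;T_k\mid F_{k-1},G_k)\le\tfrac12s^3t_{k+1}e_{k-1}.$$
The same argument gives $I_0\le\frac12s^3t_1e_{-1}$. By the chain rule, for $k\ge1$,
$$I_k\le I_{k-1}/B+\tfrac12s^3t_{k+1}e_{k-1}.$$
Summing over $k$ gives $\sum_kI_k\le2s^3U$. With (7) and the value of $B$,
$$L:=\frac1B\sum_{k=0}^{K-1}I_k\le\frac{\epsilon^3Q}{1000}.\tag{9}$$

*Step 4: the reward.* In the $k$-th term of (5), write
$$X=EX+(X-\hat X_{k-1})+\sum_{j=0}^{k-1}(\hat X_j-\hat X_{j-1}).$$
The constant $EX$ contributes zero.

For the second part, Lemma 1(iii) gives
$$E\langle X-\hat X_{k-1},G_k\rangle\le\sqrt{2e_{k-1}\,I(X,F_{k-1};G_k)} .$$
The chain rule and (8) give
$$\sum_{k=1}^KI(X,F_{k-1};G_k)=\sum_{k=1}^KI(X;G_k\mid F_{k-1})+\sum_{k=1}^KI(F_{k-1};G_k)\le H+L .$$
By Cauchy–Schwarz, these parts contribute at most $2\sqrt{D(H+L)}$ to (5).

For the third part, $\hat X_j-\hat X_{j-1}$ is a function of $F_j$ with second moment $e_{j-1}-e_j\le e_{j-1}$. For $k>j$ we have $\Delta_k\le2^{k-j-1}t_{j+1}$. Lemma 1(iii) and (8) therefore give
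$$\sum_{k>j}\sqrt{\Delta_k}\,E\langle\hat X_j-\hat X_{j-1},G_k\rangle\le\sqrt{\frac{2t_{j+1}e_{j-1}I_j}B}\;\sum_{i\ge0}\Big(\frac2B\Big)^{i/2}\le2\sqrt{\frac{2t_{j+1}e_{j-1}I_j}B}.$$
By Cauchy–Schwarz, the sum over $j$ is at most $4\sqrt{UL}$. Altogether,
$$E[R(\mathbf y)]\le2\sqrt{DH}+2\sqrt{DL}+4\sqrt{UL}.$$
By (6), the first term is at most $2\sqrt{(1+\epsilon)\bar CH}+2\epsilon H\le(1+2.5\epsilon)Q$. By (6), (7) and (9), the other two are at most $0.1\epsilon Q$ and $0.3\epsilon Q$. $\square$

### 4.3. A Single MAP Value

**Proof of Theorem 1:** Lemma 2 with $q=p$, together with (1), gives the lower bound in (a). Applying Lemma 3 to the maximizer gives
$$E[M]\le E_\nu[\phi]+H(\nu)=\log Z-KL(\nu\|p).$$
This proves the upper bound in (a). Comparing it with the lower bound proves (c).

For fixed $\mathbf y$, the objective in (3) is affine in $g$. The coefficient of $g_v$ at depth $k$ is $\sqrt{\Delta_k}\,B^{-k}\bar y_v/(1+3\epsilon)$. Hence $M$ is a Lipschitz function of $g$, with squared constant at most
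$$n\sum_k\Delta_kB^{-k}\le\frac{2nt_1}B\le\frac1{2n}.$$
A $\lambda$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $u$ with probability at most $2e^{-u^2/(2\lambda^2)}$ (Boucheron et al., 2013). This gives (b). $\square$

## 5. Counting and Entropy Approximation

Call $\phi$ *attractive* if its domain is given by implications $y_i\le y_j$ and fixed values of variables, and $\phi$ is super-modular on this domain. By (4), the objective in (3) is then attractive too. It can be maximized in time polynomial in $nN$ by sub-modular minimization over a ring family (Schrijver, 2000). If $\phi$ is also pairwise, one minimum cut suffices. Running times below count arithmetic operations, Gaussian draws and evaluations of $\phi$. Rounding the fields and couplings to inverse polynomial precision changes $M$ by an arbitrarily small inverse polynomial.

For unweighted counting $H(p)=\log Z$, so the guarantee on $\log Z$ is multiplicative.

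**Corollary 1.** *For every fixed $\eta>0$ there is a randomized polynomial time algorithm that, given a partial order with $Z$ antichains, computes one minimum cut and returns $\hat Z$ such that $Z^{1-\eta}\le\hat Z\le Z^{1+\eta}$ with probability at least $3/4$. After polynomial time preprocessing, the same holds for stable matchings and for minimum $s$–$t$ cuts, counted as vertex partitions.*

**Proof:** Antichains correspond to down-sets, which are defined by implications. Let $\phi$ be zero on the down-sets. A nonempty order has $Z\ge2$. Take $\epsilon\le\eta/16$, and add fixed variables until $n$ is large in terms of $\eta$. By Theorem 1(a) and (b), $|M-\log Z|\le\eta\log Z$ with probability at least $3/4$. Return $e^M$. Stable matchings and minimum cuts are in bijection with the down-sets of efficiently computable partial orders (Irving & Leather, 1986; Picard & Queyranne, 1980). $\square$

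These estimates can be refined to estimates of $Z$ itself, at a cost smaller than any fixed power of the number of solutions.

**Corollary 2.** *Let $\phi$ be attractive, and let $h\in[2,n]$ be a known upper bound on $\log|dom(\phi)|$. For $\delta\in(0,1)$, $Z$ can be estimated within a factor $1\pm\delta$, with probability at least $3/4$, in expected time*
$$\delta^{-2}\,n^{O(1)}\exp\Big(O\big(\sqrt{h\log h\log n}\big)\Big).$$

**Proof:** For a feasible prefix $u$, let $Z_u$ be the total weight of its completions. Fixing a prefix keeps the model attractive, with entropy at most $h$. By Theorem 1, the median of $O(n)$ runs gives an estimate with
$$e^{-8\epsilon h-2}Z_u\le\hat Z_u\le eZ_u ,$$
except with probability $4^{-n}/10$. Regard these estimates as drawn in advance, and compute them only when needed. With probability at least $9/10$ they are all valid. Condition on such estimates, and put $r=e^{8\epsilon h+3}$.

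Maintain a set of prefixes with weights $w_u$, starting from the empty prefix with weight one. In each of $n$ rounds, replace every prefix by its feasible one-bit extensions, which inherit its weight. Then keep each $u$ independently with probability
$$\pi_u=\min\Big\{1,\ \frac{\ell\,w_u\hat Z_u}{\sum_vw_v\hat Z_v}\Big\},$$
and divide its weight by $\pi_u$. At most $\ell$ prefixes survive a round in expectation.

The sum $S=\sum_uw_uZ_u$ is a martingale that starts at $Z$. Its conditional variance in one round is at most
$$\sum_{u:\,\pi_u<1}\frac{(w_uZ_u)^2}{\pi_u}\le\frac r\ell S^2 .$$
After the last round $Z_u=e^{\phi(u)}$, so $S$ is known, and its variance is at most $((1+r/\ell)^n-1)Z^2$. By Chebyshev's inequality, $\ell=O(nr/\delta^2)$ suffices. The expected time is $\delta^{-2}e^{8\epsilon h}(nN)^{O(1)}$. Choose $1/\epsilon=\max\{2,\lceil\sqrt{h/(\log h\log n)}\rceil\}$. $\square$

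For the problems of Corollary 1, that corollary supplies a valid $h=O(1+\log Z)$.

Hazan & Jaakkola (2012) suggest using the conjugate dual of a perturbed MAP value as a surrogate entropy. For the program (3), this surrogate is accurate for every distribution.

**Corollary 3.** *The function $A(\phi)=E[M]$ is convex on real valued potentials. Its dual $\tilde H(q)=\inf_\phi\{A(\phi)-E_q[\phi]\}$ satisfies, for every $q$,*
$$(1-8\epsilon)H(q)-e^{-n}\le\tilde H(q)\le H(q).$$

**Proof:** $A$ is an expected maximum of affine functions. The left inequality is Lemma 2. The right one follows from $A(\phi)\le\log Z$ and (1). $\square$

## 6. The Number of Copies

We now show that no choice of geometry makes the inflation sub-polynomial. A *Gaussian inflation* consists of a probability vector $\mu$ on $N$ copies, couplings $J_{ab}\ge0$, and a centered Gaussian vector $g\in\mathbb R^N$ with any covariance. Its value is
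$$M=\max_{\mathbf y}\Big\{\sum_a\mu_a\phi(y_a)+\sum_{i=1}^n\sum_ag^{(i)}_ay_{a,i}-\sum_{a<b}J_{ab}\|y_a-y_b\|^2\Big\},$$
where $g^{(1)},\dots,g^{(n)}$ are independent copies of $g$. The parameters may depend on $n$, but not on $\phi$. Program (3) has this form, as do chains and grids of copies.

**Theorem 2.** *If a Gaussian inflation satisfies $\log Z-\frac12H(p)-0.01\le E[M]\le\log Z$ for every $\phi$, then $N\ge\frac12n^{1/140}$.*

**Proof:** For $1\le d\le n$, consider the model with two allowed assignments. The all-zeros assignment has potential $0$, and an assignment with $d$ ones has potential $-w$. Let $S$ be the set of copies that take the second one. Write $g(S)$ and $\mu(S)$ for sums over $S$, and $c(S)$ for the total coupling between $S$ and its complement. Then
$$E[M]=E\max_S\big\{\sqrt d\,g(S)-d\,c(S)-w\,\mu(S)\big\}.$$
The upper bound on $E[M]$ and the symmetry of $g$ imply that every set $S=S(g)$ satisfies
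$$\sqrt d\;|E\,g(S)|\le d\,E\,c(S)+w\,E\,\mu(S)+\log(1+e^{-w}).\tag{10}$$

Let $d_k=10^{4k}$ for $1\le k\le\kappa$, where $\kappa=\lfloor\frac14\log_{10}n\rfloor$. Let $S_k=S_k(g)$ be a maximizer for $d=d_k$ and $w=0$. The lower bound on $E[M]$ gives
$$\sqrt{d_k}\,E\,g(S_k)-d_kE\,c(S_k)\ge\tfrac13 .\tag{11}$$
Apply (10) to $S_k$ with $d=d_k/4$ and $w=0$, and combine it with (11). This yields $d_kE\,c(S_k)\le4\log2<3$.

Fix $k<\kappa$, and let $T=T(g)$ be any Boolean combination of $S_{k+1},\dots,S_\kappa$. A pair separated by $T$ is separated by one of these sets, so $E\,c(T)\le6/d_{k+1}$. Applying (10) to $T$ with $d=d_{k+1}$ and $w=0$, we obtain
$$\sqrt{d_k}\,E\,g(T)\le0.07,\qquad d_kE\,c(T)\le0.0006 .$$
We have $g(S_k)=g(T)+g(S_k\setminus T)-g(T\setminus S_k)$. Checking each pair of copies also shows that
$$c(S_k\setminus T)+c(T\setminus S_k)\le c(S_k)+c(T).$$
Apply (10) to both differences with $d=d_k$ and $w=3$. Together with (11), this gives
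$$\tfrac13\le0.0706+2e^{-3}+3\,E\,\mu(S_k\triangle T),$$
so $E\,\mu(S_k\triangle T)\ge1/20$.

For fixed $g$, draw $a\sim\mu$. Choose $T$ to be the best predictor of the event $a\in S_k$ from the memberships of $a$ in $S_{k+1},\dots,S_\kappa$. A binary variable that cannot be predicted with error below $\alpha$ has conditional entropy at least $2\alpha$ bits. Thus each $k<\kappa$ contributes at least $1/10$ of a bit in expectation to the joint entropy of the memberships. That entropy is at most $\log_2N$. Hence $\log_2N\ge(\kappa-1)/10$, which implies the claim. $\square$

## 7. Related Work

Estimating the size of a set by optimizing random weights over it goes back to Talagrand (1994) and to Barvinok & Samorodnitsky (2007). Hazan & Jaakkola (2012) treat general potentials, and the idea of approximating $\log Z$ by one MAP value of an inflated model is theirs. Later work gives further bounds, samplers and concentration results for perturbed MAP values (Hazan et al., 2013; Orabona et al., 2014; Balog et al., 2017). To our knowledge, none of the efficient bounds in this line is within even a constant multiple of the entropy for all models. Random parity constraints give constant factor estimates of $Z$ itself (Ermon et al., 2013), but they destroy super-modularity.

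The closest algorithmic work is that of Liu & Yin (2026). They turn the sequential identity of Hazan and Jaakkola into a concave program for super-modular models, and optimize it over low degree decision rules. Their Lemma 5.1 already bounds the loss from smoothing these rules by a fraction $\epsilon$ of the entropy. The resulting search space has quasi-polynomial size, $n^{O(\epsilon^{-1}\log n)}$. Theorem 1 reaches such an error with polynomial size, through one MAP value, and holds for all potentials. Liu and Yin also approximate #BIS in time $\exp(O(n^{1/3}\log^{4/3}n))$. Corollary 2 is slower than this when $h$ is of order $n$, and faster when $h\le n^{2/3}$. The refinement of coarse counts through self-reduction, used in both works, goes back to Sinclair & Jerrum (1989).

Our proofs borrow several ideas. The process in Lemma 2 is stochastic localization (Eldan, 2013), in the observation form of El Alaoui & Montanari (2022). The balance between reward and cost is related to the control formula of Boué & Dupuis (1998). Lemma 1(iii) and (iv) are the basic tools of information theoretic generalization bounds (Russo & Zou, 2016; Xu & Raginsky, 2017), which were combined with chaining by Asadi et al. (2018). Replacing a subtree mean by a few sampled leaves is Maurey's empirical method (Pisier, 1981). The main new ingredient is the recursion in Step 3 of Lemma 3, which allows constant branching over logarithmically many levels.

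## 8. Discussion

We showed that local Gaussian fields and attractive couplings reduce counting to a single maximization, with an error that is a small fraction of the entropy. For programs of this form, a polynomial inflation is both sufficient and necessary.

The result is not a fully polynomial scheme for #BIS, since the exponent of $n$ grows as $\epsilon^{-1}\log(1/\epsilon)$. Theorem 2 does not determine whether such growth is unavoidable, and it does not cover non-Gaussian perturbations. Our branching factor is also far too large for practice, and we have not tested smaller trees.

Entropy counts independent fluctuations, which are easy to sum over. It would be valuable to replace it in Theorem 1 by a measure of dependence, such as the dual total correlation, while keeping the program polynomial.
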